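\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\ff}{{\mathbf f}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cN}{{\mathcal N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{One identity for the nearest consistent system\\ and its Weierstrass iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruatta, Sciabica and Szanto expressed the distance from an over-constrained analytic system to the systems with $k$ common roots as a minimum over $k$-tuples of points. They proved that their generalized Weierstrass iteration is the Gauss-Newton method for this minimum. We give a short, self-contained proof of both results under the original hypotheses. They are read off from the blocks of one matrix identity, obtained by differentiating the interpolation conditions. No derivative of a Gram matrix or of its inverse is computed.\\

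{\bf Keywords:} Nearest consistent system, Weierstrass map, Gauss-Newton method, least-norm interpolation
\end{abstract}

\section{Introduction}

A system with more equations than unknowns usually loses its solutions when its coefficients are measured or rounded. One way to recover them is to look for the smallest correction of the data that makes the system solvable again. Ruatta, Sciabica and Szanto \cite{RSS} study the following form of this question.

\begin{problem}\label{prob}
Let $f_1,\dots,f_N$ be analytic functions on $\C^n$, with $N>n$, and let $k\geq 1$. For each $i$ fix a finite linearly independent set $B_i$ of analytic functions. Choose $p_i\in{\rm span}_\C(B_i)$ so that the functions $f_i-p_i$ share $k$ distinct roots and the vector of all coefficients of the $p_i$ has the least possible $2$-norm.
\end{problem}

As in \cite{RSS}, the roots are sought among the $k$-tuples at which each $B_i$ can interpolate arbitrary values. To such a tuple $\z$ the generalized Weierstrass map assigns a correction $W(\z)$. The main result of \cite{RSS} has two parts. The first says that Problem~\ref{prob} amounts to minimizing $\|W(\z)\|^2$, and gives this function in closed form \cite[Theorem~3.7, Proposition~3.9]{RSS}. The second identifies an explicit iteration as the Gauss-Newton method for $W$ \cite[Proposition~4.6]{RSS}. Since $W$ need not be holomorphic, one must also justify leaving out its derivatives in the conjugate variables \cite[Corollary~4.3]{RSS}.\\

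Our contribution is to obtain all these statements (Theorem~\ref{main}) from a single identity (Lemma~\ref{key}). Each of them concerns only inner products with $W$ or with its holomorphic derivatives. These inner products can be computed from values at the $k$ points, and the interpolation conditions supply those values directly.\\

Section~\ref{uni} describes the idea in one variable. Section~\ref{multi} contains the complete proof, which uses only the product rule and elementary linear algebra. Section~\ref{conv} adds a local convergence criterion, and Section~\ref{comp} compares the proof with the earlier ones.

\subsection{Related work}

The distance formula goes back to the work of Karmarkar and Lakshman on the nearest GCD \cite{KL}. The over-constrained Weierstrass map appears in Ruatta's thesis \cite{Ru}, and the version considered here is that of \cite{RSS}. Pope and Szanto treat prescribed root multiplicities in \cite{PS}.\\

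Eliminating the linear unknowns of a least squares problem is the variable projection method of Golub and Pereyra \cite{GP}. Usevich and Markovsky develop its least-norm version for real structured low-rank approximation in \cite{UM1}, and apply it to approximate common divisors in \cite{UM2}. Noferini and Poloni give a recent account in \cite[Section~6.4]{NP}. Weighted normal equations of the shape (\ref{iter}) below are also familiar from the Gauss-Helmert model in geodesy \cite{Sn}.\\

The ingredients of our proof are known. The fact that evaluation is an isometry on least-norm interpolants, when values are weighted by the inverse Gram matrix, is classical in the theory of reproducing kernels \cite{Ar}. The factorization $W=V^*y$ and the vanishing of $\nabla V^*$ are used in \cite[Lemma~4.1]{RSS}. The interpolation conditions are differentiated in \cite[Lemmas~2.10 and~4.7]{RSS}, for a different iteration and under the assumption $|B_i|=k$. We combine these three observations, and the first two make that assumption unnecessary. Everything we use is proved below.

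\subsection{Notations}

We write $A^*$ for the conjugate transpose of $A$, and $\|\cdot\|$ for the $2$-norm of a vector or the operator norm of a matrix. If $A$ has full column rank, then $A^\dagger=(A^*A)^{-1}A^*$. A tuple $\z=(\z_1,\dots,\z_k)\in(\C^n)^k$ is regarded as a vector in $\C^{nk}$ with coordinates $z_{l,s}$.

For a smooth vector-valued function $u$ of $\z$, the matrices $\nabla u$ and $\overline\nabla u$ have as columns the Wirtinger derivatives $\partial u/\partial z_{l,s}$ and $\partial u/\partial\bar z_{l,s}$. These derivatives obey the product rule. If $u$ is holomorphic, then $\overline\nabla u=0$ and $\nabla\bar u=0$. The real derivative of $u$ in the direction $h\in\C^{nk}$ is $d_hu=(\nabla u)h+(\overline\nabla u)\bar h$.

\section{Univariate case}\label{uni}

This section is an illustration and is not used later. Let $f_1,f_2\in\C[x]$, and let $B_i=\{x^e: e\in I_i\}$ for finite sets $I_1,I_2\subset\N$. Given $z_1,\dots,z_k\in\C$, put
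\[
\kappa_{i,l}(x)=\sum_{e\in I_i}(x\bar z_l)^e,\qquad
M_i=\big(\kappa_{i,l}(z_j)\big)_{j,l=1}^k,\qquad
\ff_i=\big(f_i(z_j)\big)_{j=1}^k,
\]
and assume that $M_1$ and $M_2$ are invertible. The Weierstrass correction of $f_i$ is the unique combination $p_i$ of $\kappa_{i,1},\dots,\kappa_{i,k}$ that agrees with $f_i$ at the $k$ points.

The polynomials $\kappa_{i,l}$ depend only on the conjugates of the points. Hence $\partial p_i/\partial z_l$ is a combination of the same $k$ polynomials. It is therefore determined by its $k$ values, however large $I_i$ is. Differentiating $p_i(z_j)=f_i(z_j)$ shows that these values form the $l$-th column of
\[
D_i=\diag\big((f_i-p_i)'(z_j)\big)_{j=1}^k .
\]
Finally, if two such combinations have value vectors $u$ and $v$, then their coefficient vectors have inner product $u^*M_i^{-1}v$. The squared norm of the correction and the two ingredients of the Gauss-Newton step are thus
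\[
\sum_i\ff_i^*M_i^{-1}\ff_i,\qquad \sum_iD_i^*M_i^{-1}D_i,\qquad \sum_iD_i^*M_i^{-1}\ff_i .
\]
These are the expressions in \cite[Theorem~2.7, Proposition~2.9]{RSS}. For $k=1$ the first is $\sum_i|f_i(z)|^2/\sum_{e\in I_i}|z|^{2e}$, the formula of Karmarkar and Lakshman.

\section{Multivariate case}\label{multi}

\subsection{Generalized Weierstrass map}

Let $\vec f=(f_1,\dots,f_N)$ and $B_1,\dots,B_N$ be as in Problem~\ref{prob}. We identify an element of $\cP=\bigoplus_i{\rm span}_\C(B_i)$ with its coefficient vector, so that $\|\cdot\|$ is the norm to be minimized. The following objects are those of \cite{RSS}.

\begin{definition}
For $\z\in(\C^n)^k$ let $V_i=\big(b(\z_j)\big)_{1\le j\le k,\;b\in B_i}$, $M_i=V_iV_i^*$ and $\ff_i=\big(f_i(\z_j)\big)_{j=1}^k$. Let $F$ be the column obtained by stacking the $\ff_i$, and put
\[
V=\diag(V_1,\dots,V_N),\qquad M=VV^*=\diag(M_1,\dots,M_N).
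\]
Let $\cR$ be the open set of tuples at which every $V_i$ has rank $k$. Let $\Omega$ be the set of systems $\vec f-c$, with $c\in\cP$, that vanish at all $k$ points of some $\z\in\cR$.
\end{definition}

The system $\vec f-c$ vanishes at the points of $\z$ exactly when $Vc=F$. On $\cR$ the matrix $M$ is positive definite, so $y=M^{-1}F$ is a smooth function of $\z$.

\begin{definition}
The {\bf generalized Weierstrass map} $W:\cR\to\cP$ is
\[
W=V^*y=(p_1,\dots,p_N).
\]
We put $J=\nabla W$ and $K=\overline\nabla W$. Where $J$ has rank $nk$, the {\bf Gauss-Newton iteration} for $W$ is $\cN(\z)=\z-J^\dagger W$.

For $\z\in\cR$, let $D_i$ be the block diagonal $k\times nk$ matrix whose $j$-th block is the row
\[
\left(\frac{\partial(f_i-p_i)}{\partial x_s}(\z_j)\right)_{s=1}^n ,
\]
where the coefficients of $p_i$ are held fixed. Let $D$ be obtained by stacking the $D_i$.
\end{definition}

In \cite[Definition~3.8]{RSS} the function $p_i$ is written as $\sum_jf_i(\z_j)L_{B_i,j}$, where the coefficient vector of $L_{B_i,j}$ is by definition the $j$-th column of $V_i^*M_i^{-1}$. So it is the same map. Note that $VW=My=F$.

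\begin{lemma}\label{key}
Let $\z\in\cR$, and let $c\in\cP$ satisfy $Vc=F$. Then
\begin{equation}\label{id}
\begin{bmatrix}W^*c&W^*J&W^*K\\ J^*c&J^*J&J^*K\end{bmatrix}
=\begin{bmatrix}F^*\\ D^*\end{bmatrix}M^{-1}\begin{bmatrix}F&D&0\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Row $(i,j)$ of $VW=F$ reads $\sum_{b\in B_i}b(\z_j)W_{i,b}=f_i(\z_j)$. Since $b$ and $f_i$ are holomorphic, the product rule gives
\[
\sum_{b\in B_i}b(\z_j)\frac{\partial W_{i,b}}{\partial z_{l,s}}
=\delta_{j,l}\,\frac{\partial(f_i-p_i)}{\partial x_s}(\z_j),
\qquad
\sum_{b\in B_i}b(\z_j)\frac{\partial W_{i,b}}{\partial\bar z_{l,s}}=0 .
\]
That is, $VJ=D$ and $VK=0$.

The entries of $V^*$ are antiholomorphic, so $[\,W\;\;J\,]=V^*X$ with $X=[\,y\;\;\nabla y\,]$. Multiplying by $V$ gives $[\,F\;\;D\,]=MX$. Hence
\[
[\,W\;\;J\,]^*=X^*V=[\,F\;\;D\,]^*M^{-1}V .
\]
Multiplying on the right by $[\,c\;\;J\;\;K\,]$ gives (\ref{id}).
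\end{proof}

\subsection{Nearest system and Gauss-Newton iteration}

We can now prove the main result of \cite{RSS}.

\begin{theorem}\label{main}
With the notation above, the following hold.
\begin{enumerate}
\item[(i)] For $\z\in\cR$ we have $\|W\|^2=\sum_i\ff_i^*M_i^{-1}\ff_i$, which is zero exactly when $\z_1,\dots,\z_k$ are roots of $\vec f$. Moreover,
\begin{equation}\label{dist}
\inf_{\tilde f\in\Omega}\|\vec f-\tilde f\|^2=\inf_{\z\in\cR}\;\sum_{i=1}^N\ff_i^*M_i^{-1}\ff_i .
\end{equation}
The minimizers on the left are exactly the systems $\vec f-W(\z)$ with $\z$ a minimizer on the right. In particular, if one infimum is attained, so is the other.

\item[(ii)] The matrix $J$ has rank $nk$ if and only if $D$ does, and in that case
\begin{equation}\label{iter}
\cN(\z)=\z-\Big(\sum_{i=1}^ND_i^*M_i^{-1}D_i\Big)^{-1}\sum_{i=1}^ND_i^*M_i^{-1}\ff_i .
\end{equation}

\item[(iii)] We have $W^*K=0$, $J^*K=0$ and $d_h\|W\|^2=2\re(W^*Jh)$. Where $\cN$ is defined, its fixed points are exactly the critical points of $\|W\|^2$.
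\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (\ref{id}), $W^*c=F^*M^{-1}F$ for every solution $c$ of $Vc=F$, including $c=W$. Thus $\|W\|^2=F^*M^{-1}F$, which vanishes exactly when $F=0$. Also $W^*(c-W)=0$, so
\[
\|c\|^2=\|W\|^2+\|c-W\|^2 .
\]
Among the systems $\vec f-c$ vanishing at the points of $\z$, the unique one nearest to $\vec f$ is therefore $\vec f-W(\z)$. Since $\Omega$ is the union of these families over $\z\in\cR$, we obtain (\ref{dist}) and the description of the minimizers.

(ii) The second row of (\ref{id}), with $c=W$, gives $J^*W=D^*M^{-1}F$ and $J^*J=D^*M^{-1}D$. As $M^{-1}$ is positive definite, $J$ and $D$ have the same kernel. Substituting into $J^\dagger W=(J^*J)^{-1}J^*W$ gives (\ref{iter}), because $M$ is block diagonal.

(iii) The last column of (\ref{id}) gives $W^*K=0$ and $J^*K=0$. Hence
\[
d_h\|W\|^2=2\re\big(W^*(Jh+K\bar h)\big)=2\re(W^*Jh).
\]
Critical points and fixed points are thus both characterized by $J^*W=0$.
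\end{proof}

\begin{remark}
We use the name Gauss-Newton in the sense of \cite{RSS}, so the step $h$ minimizes $\|W+Jh\|^2$. By (iii), the full real linearization satisfies
\[
\|W+d_hW\|^2=\|W+Jh\|^2+\|K\bar h\|^2 .
\]
If all $|B_i|=k$, then $V$ is invertible, so $K=0$ and the two least squares problems coincide. Otherwise they can differ. For $n=k=1$, $\vec f=(1+x,1)$, $B_1=B_2=\{1,x\}$ and $z=0$, the right-hand side is $(|1+h|^2+1)+2|h|^2$. The step of (\ref{iter}) is then $-1$, while the real Gauss-Newton step is $-1/3$. Omitting $K$ is analogous to Kaufman's simplification of variable projection \cite{Ka}.
\end{remark}

\section{Local convergence}\label{conv}

The main theorem is now proved. For completeness we show how it gives the local behavior of the iteration. The argument adapts that of Dedieu and Shub \cite{DS}, as does \cite[Proposition~4.5]{RSS}.

\begin{proposition}\label{rate}
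Let $\xi\in\cR$ be a critical point of $\|W\|^2$ at which $J$ has rank $nk$. With all terms evaluated at $\xi$, put
\[
\rho=\max_{h\neq0}\frac{\big|\re\big(W^*(d_hJ)h\big)\big|}{\|Jh\|^2}.
\]
Then $\rho$ is the operator norm of the derivative of $\cN$ at $\xi$, with respect to the norm $h\mapsto\|Jh\|$. If $\rho<1$, then $\xi$ is an attracting fixed point of $\cN$ and a strict local minimizer of $\|W\|^2$.
\end{proposition}

\begin{proof}
Write $\cN(\z)=\z-A^{-1}g$, with $A=J^*J$ and $g=J^*W$. By Theorem~\ref{main}(iii), $g$ is the gradient of $\frac12\|W\|^2$ for the real inner product $\re(h^*h')$. So the Hessian $h\mapsto d_hg$ is self-adjoint for this product. Since $g(\xi)=0$, at $\xi$ we have $d_h\cN=h-A^{-1}d_hg$. This map is therefore self-adjoint for the inner product $\re(h^*Ah')$.

From $J^*K=0$ we get $d_hg=Ah+(d_hJ)^*W$, and hence
\[
\re(h^*A\,d_h\cN)=-\re\big(W^*(d_hJ)h\big).
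\]
The norm of a self-adjoint map is the largest modulus of its Rayleigh quotient, which here is $\rho$. If $\rho<1$, then $\cN$ is a contraction on a small ball around $\xi$. Also $\re(h^*d_hg)\geq(1-\rho)\|Jh\|^2$, so the Hessian is positive definite.
\end{proof}

\begin{corollary}
A point $\xi$ as in Proposition~\ref{rate} is attracting whenever
\[
\|J^\dagger\|^2\cdot\max_{\|h\|=1}\|(d_hJ)h\|\cdot\|W\|<1\quad\text{at }\xi.
\]
\end{corollary}

\begin{proof}
The left-hand side bounds $\rho$, by the Cauchy-Schwarz inequality and $\|h\|\le\|J^\dagger\|\,\|Jh\|$.
\end{proof}

This is the criterion of \cite[Proposition~4.5]{RSS}, when the array of second derivatives there is read as the real bilinear map $(h,h')\mapsto(d_hJ)h'$.

\section{Comparison of the proofs}\label{comp}

The table lists the separate arguments used in \cite{RSS} and what replaces each of them.

\begin{center}
\small
\begin{tabular}{|p{2.5cm}|p{5.4cm}|p{3.2cm}|}
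\hline
Step & In \cite{RSS} & Here\\
\hline
Distance formula & Generalized Lagrange polynomials and the quoted least-norm property of the pseudo-inverse (Propositions 2.3, 2.4, 3.6) & Upper left block of (\ref{id})\\
\hline
Jacobian & Differentiation of $VV^*y=F$, followed by elimination of $\nabla y$ (Lemma 4.1) & The values $VJ=D$\\
\hline
Conjugate derivatives & Differentiation of $(VV^*)^{-1}$, followed by a cancellation (Lemma 4.2, Corollary 4.3) & Last column of (\ref{id})\\
\hline
Iteration formula & Expansion of the pseudo-inverse of a product, and analysis of the three-dimensional array $\nabla V$ (Proposition 4.6) & Second row of (\ref{id})\\
\hline
\end{tabular}
\end{center}

The variable projection treatment in \cite[Sections~3.1 and~4]{UM1} also handles the least-norm solution, the gradient and the Jacobian separately, and its Jacobian formula contains the derivative of the Gram matrix.\\

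Taken alone, part (i) of Theorem~\ref{main} is the classical least-norm argument, which is already a few lines long, and we claim no new idea for it. The simplification concerns the theorem as a whole. Applying that argument to $[\,W\;\;J\,]$ instead of $W$ proves (ii) and (iii) at the same time, and removes the matrix computations that make up most of the original proof.

\end{document}
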